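# Unequal turn costs and the limits of round-robin search on $m$ rays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic search on $m$ rays at the optimal competitive ratio. If every change of ray has the same cost, a round-robin strategy is known to minimize the additive term. We determine how far this result extends to unequal turn costs that satisfy the triangle inequality, with no charge before the first excursion.

As $m\to\infty$, the worst-case factor by which the additive term of the best round-robin strategy exceeds the optimum is $(1.4320\ldots+o(1))\,m/\ln m$. This factor tends to $2.4752\ldots$ for symmetric costs, and to $1.6668\ldots$ for costs that depend only on the ray being left. In the last case, round-robin ceases to be optimal when the ratio of the largest to the smallest cost crosses $1+(2.5798\ldots+o(1))/m$. All constants are given in closed form. The proofs use a renewal equation to solve the infinite linear program of the problem for an arbitrary sequence of turn costs.

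*Keywords:* Star search, turn cost, infinite linear programming, competitive analysis.

## 1. Introduction

In *star search*, a searcher starts at the common origin of $m$ rays and must reach a target that lies on an unknown ray, at an unknown distance $h$. The best competitive ratio of a deterministic strategy is
$$1+2M,\qquad\text{where } a=\frac m{m-1}\quad\text{and}\quad M=\frac{a^m}{a-1}=ma^{m-1}.$$
If changes of direction are also charged, one asks for the least $B$ such that the search costs at most $(1+2M)h+B$. Suppose that turning on a ray and then turning into another ray costs $d$ in total. Then the answer is $B=(M-m)d$. This value was found by Demaine, Fekete and Gal [5], and the proof of its optimality was corrected by Angelopoulos, Arsénio and Dürr [1].

Both papers first restrict attention to round-robin strategies, which reduces the problem to one infinite linear program (LP). The restriction is justified because all turns cost the same. However, a robot may find some corridors harder to turn in than others. Likewise, a machine that alternates between heuristics may have setup times that depend on both the outgoing and the incoming one.

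The bound of [1, 5] is tight for equal costs. We ask how far it can be improved when the same total cost is spread unequally, and how much the restriction to round-robin then loses.

### 1.1. Related work

The ratio $1+2M$ is due to Gal [6]; see also [3]. Kao, Ma, Sipser and Yin [7] relate the problem to hybrid algorithms. They reduce arbitrary strategies to cyclic ones by sorting the turn points, an idea that we also use.

For turn costs, the closest work is [1, 5]. In particular, [1] shows that a feasible solution of the infinite dual LP need not give a valid bound. It studies the recurrence $y_i=y_{i-1}-y_{i-m}/M$ and identifies the critical value $\zeta=m/M$ of its seed. Our weights are, up to scaling, the solution for this seed.

Bose and De Carufel [4] determine the trade-off between the ratio and the additive term on the line. They also study affine travel costs, and turn costs when a lower bound on $h$ is known. Parallel searchers are treated in [2]. In these works the turn cost is the same for all rays, and we know of no earlier bounds on the additive term for unequal costs.

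### 1.2. Contribution of this paper

Let $d(r,r')$ be the cost of switching from ray $r$ to ray $r'$, and assume the triangle inequality. Let $L$ be the cost of a cheapest cyclic tour of the rays. We write $B^*$ for the optimal additive term, and $B_{\rm RR}$ for the optimum over round-robin strategies with any order and any depths. Set
$$v=\frac{1-\mathrm e^{-1}}{1-\mathrm e^{-1/\mathrm e}}-1=1.0536\ldots$$
The table gives our main results. Each entry is exact up to a factor $1+o(1)$ as $m\to\infty$.

| Turn costs | $\inf B^*/L$ | $\sup B_{\rm RR}/B^*$ |
|---|---|---|
| equal [1, 5] | $\mathrm e-1$ | $1$ |
| depending only on the ray left | $1-1/\mathrm e$ | $v/(1-1/\mathrm e)$ |
| symmetric | $1/2$ | $2v+1/\mathrm e$ |
| general | $\dfrac{2\ln m}{\mathrm e\,m}$ | $\dfrac{\mathrm ev}{2}\cdot\dfrac m{\ln m}$ |

Thus round-robin can lose an unbounded factor. The example has one ray that is expensive to re-enter. The searcher explores it first, to a large depth, and then ignores it for about $\ln m$ rounds. The matching lower bound holds for all visiting orders.

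We also give an exact formula for $B_{\rm RR}$ and show that computing $B^*$ is NP-hard. For costs that depend only on the ray left, we prove that the optimality of round-robin has an asymptotically sharp threshold, at a relative spread of $\mathrm e/(vm)$ in the costs.

Section 2 derives constraints that hold for every visiting order, and Section 3 turns them into bounds. Section 4 proves the entries of the table, and Section 5 proves the threshold. Section 6 contains the analysis of the underlying recurrence.

## 2. LP formulations for arbitrary visiting orders

### 2.1. Preliminaries and definitions

Let $m\ge2$ and $\zeta=m/M=a^{1-m}$. We will use the bounds $2\le a^{m-1}\le \mathrm e\le a^m\le4$.

The costs $d(r,r')\ge0$ are known to the searcher. They are not all zero, and they satisfy $d(r,r)=0$ and the triangle inequality. Hence $L>0$. The triangle inequality is natural, since the searcher can switch by way of a visit of depth zero to another ray. We speak of *ray costs* if $d(r,r')=d_r$ for all $r'\ne r$.

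A *strategy* is a sequence of excursions $(r_j,x_j)_{j\ge1}$, with $r_{j+1}\neq r_j$ and $x_j\ge0$, whose depths are unbounded on every ray. Excursion $j$ starts at time
$$T_j=\sum_{i<j}\bigl(2x_i+d(r_i,r_{i+1})\bigr).$$
As in [1, 5], nothing is charged before the first excursion. A target at distance $h>0$ that is first reached in excursion $j$ costs $T_j+h$. The strategy is *round-robin* if $r_{j+m}=r_j$ for all $j$.

A strategy has *additive term* $B$ if every target costs at most $(1+2M)h+B$. The quantities $B^*$ and $B_{\rm RR}$ are the corresponding infima.

Let $x_j^-$ be the largest depth reached on $r_j$ before excursion $j$, or $0$ if there is none. Call excursion $j$ *extending* if $x_j>x_j^-$. Placing the target just beyond $x_j^-$ shows that a strategy has additive term $B$ if and only if
$$T_j\le B+2Mx_j^-\qquad\text{for every extending excursion } j. \tag{1}$$

### 2.2. From strategies to linear constraints

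For a sequence $c=(c_j)_{j\ge1}$, write $C_n=c_1+\dots+c_n$.

**Lemma 1.** *Given a strategy with additive term $B$, there are rays $\rho_1,\rho_2,\dots$, numbers $c_i\geq0$ and $0=s_0<s_1<s_2<\cdots$, and a permutation $\pi$ of the positive integers, with the following properties.*

*(i) The rays $\rho_1,\dots,\rho_m$ are distinct, and $m+\pi(i)$ is the first index after $i$ at which the ray $\rho_i$ recurs.*

*(ii) We have $c_i\ge d(\rho_i,\rho_{i+1})$ and $c_i\ge\min_{r\ne\rho_i}d(\rho_i,r)$. Moreover, $C_n$ is at least the sum of the first $n$ turn costs of the strategy.*

*(iii) We have*
$$C_n+\frac1M\sum_{i\le n}s_{\pi(i)}\le B+s_{n-m+1}\qquad(n\ge m-1), \tag{2}$$
$$s_{n+1}-s_n\ge c_{m+n}+\frac{s_{\pi(m+n)}}M\qquad(n\ge1). \tag{3}$$

*Proof.* Only finitely many excursions start by time $B$. By (1), they include the first extending excursion of each ray. On each ray, select the last extending excursion that starts by time $B$ and all later extending excursions.

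Let $j_1<j_2<\cdots$ be the selected indices, and put $\rho_i=r_{j_i}$. The first $m$ selected excursions are exactly those that start by time $B$, so they lie on distinct rays. Every ray is selected infinitely often. Hence (i) defines a permutation $\pi$.

For $i,n\geq1$, let $s_i=T_{j_{m+i}}-B$, and let $C_n$ be the total turn cost paid before excursion $j_{n+1}$ starts. The $s_i$ increase strictly, since extending excursions have positive depth. The number $c_i$ includes all switches between excursions $j_i$ and $j_{i+1}$. Together with the triangle inequality and $j_{n+1}\ge n+1$, this gives (ii).

Applying (1) to excursion $j_{m+\pi(i)}$ gives $2x_{j_i}\ge s_{\pi(i)}/M$. The left side of (2) is therefore at most $T_{j_{n+1}}\le B+s_{n-m+1}$. Similarly, the right side of (3) is at most $T_{j_{m+n+1}}-T_{j_{m+n}}$. □

When $\pi$ is the identity, (2) yields the program
$$\min B\quad\text{s.t.}\quad C_n+\frac1M\sum_{i\le n}s_i\le B+s_{n-m+1}\ \ (n\ge m-1),\qquad s_0=0,\quad s_i\ge0. \tag{$\mathcal P_c$}$$
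For constant $c$, the substitution $s_i=2Mx_i$ gives the infinite LP of [1, 5].

## 3. Solving the LP

Define $u_i=0$ for $i<0$, $u_0=1$, and
$$u_i=\frac{u_{i-1}+\dots+u_{i-m+1}}{m-1}\qquad(i\ge1).$$
For a nonnegative sequence $c$, set
$$w_j=ma^{-j}u_j,\qquad U_n=\sum_{i=0}^{n-1}u_i,\qquad f_n(c)=\sum_{j\ge n}u_{j-n}\,a^{1-j}c_j .$$
The next two statements contain all that we need about these sequences. We prove them in Section 6.

**Lemma 2.** *We have $w_0=m$, $w_1=\dots=w_{m-1}=1$, $w_m=1-\zeta$ and $\sum_{j\ge1}w_j=M-m$. For $j,n\ge1$,*
$$w_j-w_{j+1}=\frac{w_{j+1-m}}M, \tag{4}$$
$$u_j\ge\frac1{m-1},\qquad a^{1-j}\le w_j\le a^{m-1-j},\qquad \frac{2n}m\le U_n\le\frac{2(n+m-2)}m .$$
*If $c_j=1$ for all $j$, then $f_n(c)=a^{m-n}$.*

**Theorem 3.** *Let $c$ be a nonnegative sequence.*

*(a) Suppose that $(\sigma_n)_{n\ge0}$ is nondecreasing and unbounded, and that*
$$\sigma_n-\sigma_{n-1}\ge c_n+\frac{\sigma_{n+m-1}}M\qquad(n\ge1). \tag{5}$$
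*Then $g_n=a^{-n}\sigma_n$ satisfies $g_n-g_{n-1}\ge f_n(c)$ for all $n\ge1$. Moreover, $\zeta\sigma_{m-1}-\sigma_0\ge\sum_{j\geq1} w_jc_j$.*

*(b) Suppose that $c$ is bounded and has infinitely many positive terms. Then $(\mathcal P_c)$ has a solution of value $B(c)=\sum_{j\geq1} w_jc_j$ in which the constraints for all $n\ge m-1$ are tight. Its sequence $s$ is increasing and unbounded, and*
$$\frac{s_i}M\le(a^i-1)\sup_jc_j,\qquad \frac{s_i}M\le\frac{A(c)\,a^i}m,\quad\text{where } A(c)=\frac2{m-1}\sum_{j\geq1} ja^{-j}c_j. \tag{6}$$

We first apply part (a) to the data of Lemma 1. The deviation from the cyclic order is measured by
$$E_n=\sum_{i\le n}\bigl(s_{\pi(i)}-s_i\bigr),$$
which is nonnegative because $s$ is increasing.

**Lemma 4.** *Suppose that $B$, a sequence $c\ge0$, numbers $0=s_0<s_1<\cdots$ and a permutation $\pi$ satisfy (2) and (3). Then*
$$B\ge\sum_{j\ge1}w_jc_j+\frac\zeta ME_{m-1}+\frac1{M^2}\sum_{n\ge m}w_{n-m+1}E_n, \tag{7}$$
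$$B\ge C_{m-1}+(1-\zeta)c_m+\frac1M\sum_{i<m}\bigl(C_{m+\pi(i)-1}-C_m\bigr). \tag{8}$$
*Furthermore, for all integers $n\ge m-1$ and $k\ge1$,*
$$C_n\le(1+\mathrm e^{k+1})B+\frac{s_{n-m+1}}{2k}. \tag{9}$$

*Proof.* Let $\sigma_n=C_n+\frac1M\sum_{i\le n}s_i-B$. This sequence is increasing and unbounded, and $\sigma_0=-B$. Inequality (2) reads
$$\sigma_n+E_n/M\le s_{n-m+1}\qquad(n\ge m-1). \tag{10}$$
Hence $\sigma_{m-1}\le-E_{m-1}/M$, and
$$\sigma_n-\sigma_{n-1}=c_n+\frac{s_n}M\ge c_n+\frac{E_{n+m-1}}{M^2}+\frac{\sigma_{n+m-1}}M .$$
Theorem 3(a), applied with the costs $c_n+E_{n+m-1}/M^2$, gives (7). This argument does not use (3).

For (8), let $c'$ agree with $c$ up to index $m$ and vanish afterwards. Put $s'_0=0$ and $s'_i=s_i-(C_{m+i-1}-C_m)$ for $i\ge1$. Then $s'_i\le s_i$ and $s'_1=s_1$, and $s'$ is increasing by (3). Let $Q$ be the last term of (8). For $n\ge m-1$,
$$C'_n-s'_{n-m+1}=C_n-s_{n-m+1},\qquad \frac1M\sum_{i\le n}s'_{\pi(i)}\le\frac1M\sum_{i\le n}s_{\pi(i)}-Q .$$
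Thus (2) holds for $B-Q$, $c'$ and $s'$. Applying (7) to these data gives (8).

For (9), let $\nu\ge m-1$ be the last index with $\sigma_\nu\le0$, and let $N=\nu+k(m-1)$. We bound the costs in three ranges of indices. First, $C_\nu\le B$ by the definition of $\sigma_\nu$.

Second, since $\sigma_{\nu-m+1}\ge-B$, Theorem 3(a) and the bound $u_j\ge1/(m-1)$ give
$$a^{-(\nu-m+1)}B\ \ge\ g_\nu-g_{\nu-m+1}\ \ge\sum_{i=\nu-m+2}^{\nu}f_i(c)\ \ge\ \sum_{j>\nu}a^{1-j}c_j .$$
Therefore $C_N-C_\nu\le a^{k(m-1)+m-2}B\le\mathrm e^{k+1}B$. This proves (9) when $n\le N$.

Third, let $n>N$. Since $g_{\nu+1}>0$,
$$g_n\ge\sum_{i=\nu+2}^nf_i(c)\ge\sum_{N<j\le n}U_{j-\nu-1}\,a^{1-j}c_j\ge\frac{2k(m-1)}m\,a^{1-n}(C_n-C_N).$$
Hence $2k(C_n-C_N)\le\sigma_n\le s_{n-m+1}$. Adding the three bounds proves (9). □

We use Theorem 3(b) to construct strategies. Given a sequence $\gamma$ satisfying its hypotheses, the *schedule of $\gamma$* has depths $x_j=s_j/(2M)$ and nominal start times $T^\circ_j=\sum_{i<j}(2x_i+\gamma_i)$. Tightness of the constraints means that
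$$T^\circ_m=B(\gamma),\qquad T^\circ_{j+m}=B(\gamma)+2Mx_j\quad(j\ge1). \tag{11}$$

For $j\ge1$ let $V_j=\sum_{l\ge0}w_{j+lm}$. By (4), $V_j$ is nonincreasing in $j$. Put $\theta=M/(M+1)$.

**Theorem 5.** *With the minimum taken over all orderings of the rays, and $r_{m+1}=r_1$,*
$$B_{\rm RR}=\min\sum_{j=1}^mV_j\,d(r_j,r_{j+1}).$$
*The coefficients are given by*
$$V_m=\frac{1-\theta\zeta}{1-\theta^m}-1,\qquad V_j=\theta^j(1+V_m)\quad(1\le j<m).$$
*As $m\to\infty$, we have $V_1\to1+v$, $V_{m-1}\to v+1/\mathrm e$ and $V_m\to v$.*

*Proof.* Fix an ordering, and let $\gamma$ be its periodic sequence of turn costs. By (1) and (11), the schedule of $\gamma$ has additive term $B(\gamma)=\sum_{j\le m}V_j\gamma_j$.

Conversely, take any round-robin strategy with this ordering. By (7),
$$B\ge\sum_{j\ge1} w_jc_j=\sum_{n\ge1}(w_n-w_{n+1})C_n .$$
The coefficients are nonnegative, and $C_n\ge\gamma_1+\dots+\gamma_n$ by Lemma 1(ii). Hence $B\ge B(\gamma)$.

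Summing (4) over the residue classes modulo $m$ gives
$$V_1=\theta(1+V_m),\qquad V_j=\theta V_{j-1}\ \ (1<j<m),\qquad V_m=\theta(V_{m-1}-\zeta).$$
These equations yield the stated formulas. The limits follow from $\zeta\to1/\mathrm e$ and $\theta^m\to\mathrm e^{-1/\mathrm e}$. □

For equal costs, (7) and Theorem 5 recover $B^*=(M-m)d$. The next statement indicates that no similarly simple formula exists in general.

**Corollary 6.** *Computing $B^*$ is NP-hard, even for symmetric costs in $\{1,2\}$.*

*Proof.* Given a graph on $m\ge3$ vertices, let $d=1$ on its edges and $d=2$ on the other pairs. If the graph is Hamiltonian, then $B^*\le M-m$ by Theorem 5.

Conversely, suppose that a strategy has additive term $B<M-m+M^{-2}$, and apply Lemma 1. All $c_j$ are at least $1$, and $w_j\ge1/16>M^{-2}$ for $j\le2m$. So (7) forces $c_j<2$ for $j\le2m$, and $E_{m-1},E_m<1$. By (3), $s_{i+1}-s_i\ge1$ for $i\geq1$. Hence $\pi$ preserves $\{1,\dots,m-1\}$ and fixes $m$. It follows that $\rho_m,\dots,\rho_{2m}$ is a Hamiltonian cycle of the graph. □

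## 4. Tight bounds on the loss of round-robin strategies

Throughout this section $m\to\infty$, and all error terms are uniform in the turn costs.

**Theorem 7.** *Over all turn costs on $m$ rays that satisfy the triangle inequality,*
$$\inf\frac{B^*}L=\Bigl(\frac2{\mathrm e}+o(1)\Bigr)\frac{\ln m}m,\qquad \sup\frac{B_{\rm RR}}{B^*}=\Bigl(\frac{\mathrm ev}2+o(1)\Bigr)\frac m{\ln m}.$$

*Proof.* We first bound every strategy. Apply Lemma 1 and let $n=m+\pi(1)-1$, so that $\rho_{n+1}=\rho_1$. The first constraint in (2) gives $C_{m-1}\le B$ and $s_{\pi(1)}\le MB$. With $k=\lfloor\ln m-2\ln\ln m\rfloor$, inequality (9) yields
$$C_n\le\Bigl(1+\mathrm e^{k+1}+\frac M{2k}\Bigr)B=(1+o(1))\frac{M}{2\ln m}\,B .$$
By the triangle inequality, $d(\rho_m,\rho_1)\le C_n-C_{m-1}$. The ordering $\rho_1,\dots,\rho_m$ therefore shows that
$$L\le C_n,\qquad B_{\rm RR}\le V_1B+V_mC_n .$$
Since $M\sim\mathrm em$, this proves the lower bound on the infimum and the upper bound on the supremum.

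For the matching example, let $d(r,1)=1$ for $r\ne1$, and let all other costs be zero. The triangle inequality holds, $L=1$, and $B_{\rm RR}=V_m$. It suffices to achieve the additive term $(2+o(1))(\ln m)/M$.

Now put $k=\lceil\ln m\rceil$ and $q=\lfloor\frac12\ln m\rfloor$. Define
$$\gamma_{km}=1+m^{-1/3},\qquad\gamma_{lm}=1\ \ (l\ge k+q),\qquad\gamma_j=0\ \text{ otherwise}.$$
Since $a^m\ge\mathrm e$, we have $\sum_{l\ge k+q}la^{-lm}=O(k\mathrm e^{-q}a^{-km})$. Together with Lemma 2, this gives
$$A(\gamma)=(2+o(1))\,ka^{-km},\qquad B(\gamma)=O(a^{-km})=O(1/m).$$
By (6) and $a^{qm}=O(\sqrt m)$, the schedule of $\gamma$ satisfies
$$X:=2x_{(k-1)m+1}\le(2+o(1))\frac kM,\qquad 2x_{(k+q-1)m+1}=O\Bigl(\frac{\ln m}{\sqrt m}\Bigr). \tag{12}$$

Run this schedule in the cyclic order $1,\dots,m$, with three changes on ray 1. We keep the original numbering of the excursions.

- Omit excursion $lm+1$ whenever $0<l<k$ or $k<l<k+q$.
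- Give excursion $1$ the depth $x_{(k-1)m+1}$.
- Give excursion $km+1$ the depth $x_{(k+q-1)m+1}$.

Every remaining excursion $j>m$ still has $x_j^-=x_{j-m}$. The only nonzero turn costs are paid after excursions $km$ and $lm$ with $l\ge k+q$, and $\gamma$ covers them. For large $m$, (12) shows that the surplus $m^{-1/3}$ in $\gamma_{km}$ covers the lengthening of excursion $km+1$.

Thus every remaining excursion $j$ starts by time $T_j^\circ+X$. By (1) and (11), the strategy has additive term $B(\gamma)+X\le(2+o(1))(\ln m)/M$. □

The next two theorems show that the loss is bounded for symmetric costs and for ray costs.

**Theorem 8.** *For symmetric costs and every $m$,*
$$B^*\ge L/2\qquad\text{and}\qquad B_{\rm RR}\le(V_{m-1}+V_m)B^*.$$
*Over this class, $\inf B^*/L\to1/2$ and $\sup B_{\rm RR}/B^*\to2v+1/\mathrm e$.*

*Proof.* Apply Lemma 1, and consider the reversed ordering $r_j=\rho_{m+1-j}$. Let $p_j$ be the cost of the path $r_1,\dots,r_j$. Put $P=p_m$ and $D_j=d(r_1,r_j)$. Since $1-\zeta\ge\zeta>(m-1)/M$, inequality (8) gives
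$$B\ge C_{m-1}+\frac1M\sum_{i<m}\bigl(C_{m+\pi(i)-1}-C_{m-1}\bigr)\ge P+\frac1M\sum_{j=2}^mD_j .$$
In particular $B\ge P\ge L/2$.

The triangle inequality gives $D_m\le P$ and $p_j\le D_j+P-D_m$. For $1<j<m$ we have $V_{j-1}-V_j=V_j/M\le V_1/M$. Theorem 5 and summation by parts now yield
$$\begin{aligned}B_{\rm RR}&\le V_{m-1}P+\sum_{j=2}^{m-1}(V_{j-1}-V_j)p_j+V_mD_m\\&\le V_{m-1}P+(V_1-V_{m-1})(P-D_m)+V_mD_m+\frac{V_1}M\sum_{j=2}^mD_j .\end{aligned}$$
Since $V_1\le1+V_m\le V_{m-1}+V_m$, the last expression is at most $(V_{m-1}+V_m)B$.

For tightness, let every switch into or out of ray 1 cost $1$, and let all other switches be free. Then $L=2$ and $B_{\rm RR}=V_{m-1}+V_m$. Use the strategy of Theorem 7 with all depths doubled. At any time, the number of switches out of ray 1 exceeds the number of switches into it by at most one. So a start time $T_j$ of that example becomes at most $2T_j+1$. By (1), the additive term is at most $1+o(1)$. □

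**Theorem 9.** *For ray costs, $B^*\ge(1-\zeta)L$ for every $m$, and*
$$B_{\rm RR}\le\frac{V_m}{1-\zeta}B^*$$
*for all sufficiently large $m$. Over this class, $\inf B^*/L\to1-1/\mathrm e$ and $\sup B_{\rm RR}/B^*\to v/(1-1/\mathrm e)$.*

*Proof.* Apply Lemma 1. List $\rho_1,\dots,\rho_{m-1}$ in the order of their next occurrences as $r_1,\dots,r_{m-1}$, and put $r_m=\rho_m$. If $\rho_i=r_l$ with $i<m$, then $C_{m+\pi(i)-1}-C_m\ge d_{r_1}+\dots+d_{r_{l-1}}$. With $t_j=(m-1-j)/M$, inequality (8) gives
$$B\ge\sum_{j<m}(1+t_j)\,d_{r_j}+(1-\zeta)\,d_{r_m}\ge(1-\zeta)L .$$

We compare this term by term with $B_{\rm RR}\le\sum_{j\le m}V_jd_{r_j}$. For $j<m$ we have $0\le t_j\le\zeta$ and $V_j\le V_{m-1}\mathrm e^{t_j}$. Since $\mathrm e^t/(1+t)$ is increasing for $t\geq0$,
$$\frac{V_j}{1+t_j}\le\frac{V_{m-1}\mathrm e^\zeta}{1+\zeta}\longrightarrow\frac{1+v}{1+1/\mathrm e}<1.51 .$$
The ratio for the last term is $V_m/(1-\zeta)\to1.66\ldots$, so it is the largest ratio for large $m$.

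For tightness, let $d_m=1$ and $d_r=0$ for $r<m$. Then $L=1$ and $B_{\rm RR}=V_m$. With $q=\lfloor\frac12\ln m\rfloor$, define
$$\gamma_m=1+m^{-1/3},\qquad\gamma_{lm}=1\ \ (l>q),\qquad\gamma_j=0\ \text{ otherwise}.$$
Then $B(\gamma)=1-\zeta+o(1)$ and $A(\gamma)=O(1)$. By (6), $2x_{qm}=O(m^{-1/2})$.

Run the schedule of $\gamma$ in the cyclic order $1,\dots,m$. Omit excursions $2m,3m,\dots,qm$, and give excursion $m$ the depth $x_{qm}$. For large $m$, the surplus in $\gamma_m$ covers this lengthening, so no excursion starts after its nominal time. Every remaining excursion $j>m$ has $x_j^-=x_{j-m}$. By (1) and (11), the strategy has additive term $B(\gamma)$. □

## 5. The threshold for the optimality of round-robin

The examples of Section 4 use very unequal costs. We now show that a relative difference of order $1/m$ is enough to make every round-robin strategy suboptimal, and we determine the constant.

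**Theorem 10.** *Fix $\lambda>0$, and consider ray costs $0<d_1\le\dots\le d_m$. For all $m$ sufficiently large in terms of $\lambda$, the following hold.*

*(a) If $\lambda>\mathrm e/v$ and $d_m\ge(1+\lambda/m)d_1$, then $B^*<B_{\rm RR}$.*

*(b) If $\lambda<\mathrm e/v$ and $d_m\le(1+\lambda/m)d_1$, then $B^*=B_{\rm RR}$.*

*Proof.* Since $V_j$ is nonincreasing, the ordering $1,\dots,m$ attains $B_{\rm RR}$.

*Part (a).* In this cyclic order, exchange the rays of excursions $lm$ and $lm+1$ for every $l\ge2$. Let $\gamma$ be the resulting sequence of turn costs. By (4),
$$B(\gamma)=B_{\rm RR}-(d_m-d_1)\sum_{l\ge2}(w_{lm}-w_{lm+1})=B_{\rm RR}-\frac{(d_m-d_1)(V_1-1)}M .$$

The ray of excursion $j$ is next visited in excursion $j+m$, with two exceptions: excursion $m$ is followed by $2m+1$, and excursion $m+1$ by $2m$. We therefore take the schedule of $\gamma$ and exchange the depths $x_m$ and $x_{m+1}$. The only start time that changes is that of excursion $m+1$. By (11) and (6), it increases by
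$$\eta=2(x_{m+1}-x_m)=\frac{\gamma_{2m}+2x_{2m}}M\le\frac{d_ma^{2m}}M .$$

To compensate, increase $x_1$ by $\eta/(2M)$. This delays all later excursions by $\eta/M$, and (1) now holds with additive term $B(\gamma)+\eta/M$. Hence
$$\frac{M(B_{\rm RR}-B^*)}{d_m}\ge\frac{\lambda(V_1-1)}{m+\lambda}-\frac{a^{2m}}M=\frac{\lambda v-\mathrm e+o(1)}m>0 .$$

*Part (b).* Scale the costs so that $d_1=1$ and $d_m=1+\varepsilon$, with $\varepsilon\le\lambda/m$. Suppose that a strategy has additive term $B<B_{\rm RR}\le(1+\varepsilon)(M-m)$, and apply Lemma 1. Decrease each $c_i$ to $d_{\rho_i}$. Then reorder the first $m-1$ indices so that $\pi(1)<\dots<\pi(m-1)$. These changes preserve Lemma 1(i), (2) and (3).

Define
$$k_n=|\{i\le n:\pi(i)>n\}|,\qquad Z_n=\sum_{i\le n}(\pi(i)-i).$$
The set $\{\pi(1),\dots,\pi(n)\}$ arises from $\{1,\dots,n\}$ by replacing $k_n$ elements with elements larger than $n$. Also, $s_{i+1}-s_i\ge1$ for $i\ge1$. Therefore
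$$E_n\ge Z_n\ge k_n^2,\qquad E_n\ge k_n(s_{n+1}-s_n). \tag{13}$$

*Step 1: the saving in turn costs.* Since $c_{m+\pi(i)}=c_i$,
$$C_{n+m}=L+\sum_{i:\,\pi(i)\le n}c_i\ge L+C_n-\varepsilon k_n .$$
Let $C^\circ_n$ be the cumulative turn costs of the cyclic order $1,\dots,m$. Then $C_n^\circ\le C_n$ for $n\le m$, and $C^\circ_{n+m}=L+C_n^\circ$. By induction, $C_n^\circ-C_n\le\varepsilon\sum_{1\le l<n/m}k_{n-lm}$. Multiplying by $w_n-w_{n+1}$, summing, and using (4), we get
$$B_{\rm RR}-\sum_{j\ge1} w_jc_j\le\frac\varepsilon M\sum_{n\ge1}V_{n+1}k_n .$$

For $i<m$ we have $\pi(i)\ge i$, so $\sum_{n<m}k_n\le Z_{m-1}\le E_{m-1}$. Also, $\varepsilon V_1\le\zeta$ for large $m$. Hence the term $\zeta E_{m-1}/M$ in (7) absorbs the terms with $n<m$. From $B<B_{\rm RR}$ we conclude that
$$\sum_{n\ge m}w_{n-m+1}E_n<\sum_{n\ge m}w_{n-m+1}\beta_nk_n,\qquad\text{where }\beta_n=\frac{\varepsilon MV_{n+1}}{w_{n-m+1}} . \tag{14}$$

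We have $\varepsilon M\le\mathrm e\lambda<\mathrm e^2/v<7.5$. Lemma 2 gives $V_{j+m}/w_j\le a^{m-2}/(a^m-1)\le2$ for $j\ge1$. For $m\le n\le2m-2$ we also have $w_{n-m+1}=1$ and $V_{n+1}\le V_{m+1}=V_1-1$. Consequently,
$$\beta_n\le15\quad(n\ge m),\qquad\beta_n\le\mathrm e\lambda v+o(1)\quad(m\le n\le2m-2). \tag{15}$$

*Step 2: early visits are not advanced far.* Let $S=\sum_{n\ge m}w_{n-m+1}Z_n$. This sum is finite by (13), (14), (15) and $k_n\le n$. The same inequalities and Cauchy–Schwarz give $S\le15\sqrt{MS}$, so $S\le225M$.

Let $m\le n\le3m$ and $t=m+n$, and suppose that $\pi(t)=t-b$ with $b>0$. Lemma 1(i) gives $\pi(t)\ge n+1$. For $\pi(t)\le p<t$, the set $\{\pi(1),\dots,\pi(p)\}$ omits $\pi(t)$, so $Z_p\ge p+1-\pi(t)$. Each of these terms has weight at least $a^{-3m}\ge1/64$ in $S$. Thus $b^2/128\le225M$, and
$$\pi(m+n)\ge m+n-O(\sqrt m)\qquad(m\le n\le3m). \tag{16}$$

*Step 3: the cost of deviating.* The sequence $\sigma$ in the proof of Lemma 4 satisfies (5) with all costs equal to $1$. Theorem 3(a) and Lemma 2 give
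$$g_n\ge-B+\sum_{i=1}^na^{m-i}=M-B-Ma^{-n}.$$
By (10), and since $B<(1+\varepsilon)(M-m)$, for all $i\geq1$ we have
$$1+\frac{s_i}M\ge\frac{M-B}m\,a^i\ge(1-2\varepsilon)a^i .$$
Then (3) yields $s_{n+1}-s_n\ge(1-2\varepsilon)a^{\pi(m+n)}$.

We use (16) for $n\le3m$, and $\pi(m+n)\ge n+1$ for $n>3m$. Uniformly in $n$, this gives
$$s_{n+1}-s_n\ge\begin{cases}\mathrm e^2-o(1),&m\le n\le2m-2,\\ \mathrm e^3-o(1),&n\ge2m-1.\end{cases}$$
Now $\mathrm e\lambda v<\mathrm e^2$ and $15<\mathrm e^3$. For large $m$, (13) and (15) therefore imply $E_n\ge\beta_nk_n$ for every $n\ge m$. This contradicts (14). □

## 6. Analysis of the renewal recurrence

It remains to prove Lemma 2 and Theorem 3. We work directly with the primal constraints, so the failure of infinite duality exhibited in [1] does not affect the argument.

*Proof of Lemma 2.* Subtracting consecutive instances of the definition of $u$ gives
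$$(m-1)u_{j+1}=mu_j-u_{j+1-m}\qquad(j\ge1).$$
Multiplying by $a^{-j}$ gives (4). The values $w_0=m$ and $w_1=1$ are immediate, and (4) then gives $w_2,\dots,w_m$.

In particular, $u_j=a^{j-1}/(m-1)$ for $1\le j<m$. Each later term is the average of the preceding $m-1$ terms. So for all $j\ge1$,
$$\frac1{m-1}\le u_j\le\frac{a^{m-2}}{m-1}.$$
This proves the bounds on $w_j$. Summing (4) over $j\geq1$ gives $\sum_{j\ge0}w_j=M$. Hence $\sum_{j\ge1}w_j=M-m$, and for the all-ones sequence $f_n=a^{1-n}M/m=a^{m-n}$.

Finally, consider a random walk from $0$ with independent steps that are uniform on $\{1,\dots,m-1\}$. It visits $i$ with probability $u_i$. Thus $U_n$ is the expected number of steps needed to reach or pass $n$. The walk stops in $[n,n+m-2]$, and its mean step is $m/2$. By Wald's identity, its expected final position is $U_nm/2$, which gives the bounds on $U_n$. □

*Proof of Theorem 3.* Put $\delta_n=g_n-g_{n-1}$. After multiplication by $ma^{-n}$, inequality (5) becomes
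$$mg_n-(m-1)g_{n-1}\ge ma^{-n}c_n+g_{n+m-1}.$$
Equivalently,
$$\delta_n\ge a^{1-n}c_n+\frac{\delta_{n+1}+\dots+\delta_{n+m-1}}{m-1}. \tag{17}$$
For bounded $c$, the definition of $u$ shows that the sequence $f_n(c)$ satisfies (17) with equality.

*Part (a).* We first show that $\delta_n\ge0$, by a ratio argument related to [1, Lemma 2]. Choose $N$ with $\sigma_N>0$, and let $\mu=\inf_{n>N}\sigma_n/\sigma_{n-1}\ge1$. Dividing (5) by $\sigma_n$ gives
$$1-\frac{\sigma_{n-1}}{\sigma_n}\ge\frac{\mu^{m-1}}M\qquad(n>N).$$
Taking the infimum shows that $\mu>1$ and $\mu^m/(\mu-1)\le M$. On $(1,\infty)$, the function $t^m/(t-1)$ attains its minimum $M$ only at $t=a$. Hence $\mu=a$, and so $\delta_n\ge0$ for $n>N$. Backward induction in (17) extends this to all $n\ge1$.

Let $c^{(K)}$ agree with $c$ up to index $K$ and vanish afterwards. For $n>K$ we have $\delta_n\ge0=f_n(c^{(K)})$. Backward induction in (17) gives $\delta_n\ge f_n(c^{(K)})$ for all $n\geq1$. Letting $K\to\infty$ gives $\delta_n\ge f_n(c)$.

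Moreover,
$$\sum_{n=1}^{m-1}f_n(c)=\sum_{j\ge1}(m-1)u_j\,a^{1-j}c_j=\sum_{j\ge1}w_jc_j . \tag{18}$$
Since $g_{m-1}-g_0=\zeta\sigma_{m-1}-\sigma_0$, this completes the proof of (a).

*Part (b).* Define
$$g_n=-B(c)+\sum_{i=1}^nf_i(c),\qquad\sigma_n=a^ng_n,\qquad s_i=\sigma_{i+m-1}.$$
By (18), $s_0=0$ and
$$s_i=a^{i+m-1}\sum_{n=m}^{i+m-1}f_n(c).$$
Every $f_n(c)$ is positive, so $s$ is increasing and unbounded. Inequality (5) holds with equality. Summing it from $1$ to $n$ shows that the constraint of $(\mathcal P_c)$ with index $n$ is tight.

Each $s_i$ is a linear function of $c$ with nonnegative coefficients. By Lemma 2, it equals $M(a^i-1)$ for the all-ones sequence. This gives the first bound in (6). The second follows from $a^{m-1}=M/m$ and
$$\sum_{n\ge m}f_n(c)=\sum_{j\ge m}U_{j-m+1}\,a^{1-j}c_j\le\sum_{j\ge m}\frac{2j}m\,a^{1-j}c_j\le A(c).\qquad\square$$

## 7. Conclusion

We determined, asymptotically in $m$, how much unequal turn costs can lower the additive term of star search, and how much round-robin strategies then lose. The loss is a constant factor for symmetric costs and for ray costs. For asymmetric costs its worst case is of order $m/\ln m$.

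Our bounds concern one deterministic searcher at the optimal competitive ratio. It remains open whether $B^*$ can be computed in polynomial time for ray costs, and whether it can be approximated within a constant factor for asymmetric costs. By Theorem 7, a strategy achieving such an approximation cannot always be round-robin.
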